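# A Short Proof of the Covariance Operator Theorem for Dual Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Tian, Yu, Chen and Ganguli (2020). It says that, at every layer of a deep ReLU network, the large-batch SimCLR update is a positive semi-definite *covariance operator* applied to the weights. This is exact for the simple contrastive loss, and holds up to a residue for the soft Triplet and InfoNCE losses. Our proof rests on three identities and treats all three losses together. One correction is unavoidable: a two-point example shows that the printed residue bound is false, because it omits the bias of the augmentation. We prove the corrected bound, with explicit constants, for arbitrary data and augmentations. We also recover the printed bound in three settings, one of which contains the translation and latent tree models of the original paper.

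## 1 Introduction

Contrastive self-supervised learning (SSL) methods such as SimCLR (Chen et al., 2020) bring two views of one data point together and push views of different points apart. Tian et al. (2020) identified what this does inside a deep ReLU network: each layer is driven by the covariance, over the data, of an augmentation-averaged matrix called the *connection*. Their Theorem 3 states this for the simple contrastive loss. Their Theorem 4 extends it, with a residue, to the soft Triplet loss and to InfoNCE with one negative pair. The proof passes through two preliminary theorems, several lemmas and a two-variable Taylor expansion.

In this paper, we remove these intermediate results by treating the difference between the negative and positive distances as a single variable, the *margin*. The margin is affine in the output of the anchor view, so the update can be read off at once. Each loss depends on the margin alone, so one Lipschitz estimate controls the residue.

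Our Theorem 1 is their Theorem 3, unchanged. Our Theorem 2 is their Theorem 4, with the same operator and pairwise weights, and with the augmentation variance replaced by variance plus squared bias. We do not prove their printed rate in general, since it is false (Proposition 1). Corollary 2 shows that it holds for every augmentation once distances are measured between augmentation-averaged outputs, and gives two conditions under which it holds verbatim.

## 2 Related Works

The closest work is Tian et al. (2020), which contains the only earlier argument for the residue bound that we know of. We keep three of its ideas: freezing the loss derivative at the un-augmented pair, exchanging the two data points, and expanding a squared distance. Our other ingredients are also known. Eqn. 1 below is a form of Euler's identity for ReLU networks (see Liang et al., 2019, Lemma 2.1). The anchor gradient of a difference of squared distances is a standard computation for the Triplet loss (Schroff et al., 2015), and Tian (2022) writes a broad family of contrastive losses in terms of such differences. What we add is the shorter route through these facts, and the correction.

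Later works give short derivations of neighboring statements. Jing et al. (2022, Lemma 2), for linear networks, and Tian (2022, Theorem 1), for general ones, express the finite-batch gradient through a *difference* of two positive semi-definite (PSD) matrices. Tian (2023, Lemma 2) shows that this difference has a PSD large-batch limit if the pairwise weights depend only on the un-augmented points and have a kernel expansion with non-negative features. That covers the simple loss. For Triplet and InfoNCE the weights depend on the views, and these results do not bound the resulting residue. Our proofs use none of the cited results.

## 3 Overall framework

**Notation.** The network has input $f_0=x$, pre-activations $\tilde f_j=W_jf_{j-1}$, hidden activations $f_j=\max(\tilde f_j,0)$ and output $f=\tilde f_L$. Thus $f_j=G_j\tilde f_j$, where the diagonal $0/1$ matrix $G_j$ marks the positive entries of $\tilde f_j$. Derivatives are those of backpropagation, which holds these gates fixed. We fix a layer $l$ and put $w=\mathrm{vec}(W_l)$. Norms are Euclidean for vectors and spectral for matrices, and $\mathbb V[X]=\mathbb E[XX^\top]-\mathbb E[X]\,\mathbb E[X]^\top$.

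**Definition 1** (The connection; Tian et al., 2020). $K(x):=f_{l-1}(x)\otimes J_l(x)^\top$, where $J_l:=W_LG_{L-1}\cdots W_{l+1}G_l$ and $J_L:=I$.

Since $f=J_lW_lf_{l-1}$, the output is linear in $W_l$ once the gates are fixed. In vectorized form,

$$f=K^\top w,\qquad \partial f/\partial w=K^\top. \tag{1}$$

This is the only property of the network that we use.

**Sampling.** Let $x,x'\sim p$ be independent. Given them, draw three independent views: an anchor $x_1$ and a positive $x_+$ from $p_{\rm aug}(\cdot|x)$, and a negative $x_-$ from $p_{\rm aug}(\cdot|x')$. From now on the subscripts $1,+,-$ refer to views, so $f_1=f(x_1)$, $K_+=K(x_+)$, and so on. We assume $\mathbb E\|K_1\|^2<\infty$, so that covariances exist. Define

$$\bar K(x):=\mathbb E[K_1|x],\qquad \bar f(x):=\mathbb E[f_1|x],\qquad D:=\bar K(x)-\bar K(x').$$

The augmentation has variance $\sigma^2(x):=\mathrm{tr}\,\mathbb V[f_1|x]$ and bias $c(x):=\|\bar f(x)-f(x)\|$.

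**The update.** As in the original theorem, the loss $\mathcal L$ is differentiated through the anchor branch. With learning rate $\alpha$, the large-batch step is $w\mapsto w+\alpha\Delta w$, where

$$\Delta w:=-\mathbb E\big[(\partial f_1/\partial w)^\top\nabla_{f_1}\mathcal L\big].$$

Sec. 4.2 treats differentiation through all branches.

## 4 The Covariance Operator

Let $r_\pm:=\frac12\|f_1-f_\pm\|^2$, and let $m:=r_--r_+$ be the margin. Each of the three losses is a function of $m$. We write $\xi:=-\mathrm d\mathcal L/\mathrm dm$, and $\lambda$ for the Lipschitz constant of $\xi$. For $\tau>0$ and $r_0\ge0$ they are as follows.

| Loss | $\mathcal L$ | $\xi(m)$ | $\lambda$ |
|---|---|---|---|
| Simple | $-m$ | $1$ | $0$ |
| Soft Triplet | $\tau\log(1+e^{(r_0-m)/\tau})$ | $(1+e^{(m-r_0)/\tau})^{-1}$ | $1/(4\tau)$ |
| InfoNCE, one negative | $\log(1+e^{-m/\tau})$ | $\tau^{-1}(1+e^{m/\tau})^{-1}$ | $1/(4\tau^2)$ |

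The last column holds because the logistic function has maximal slope $1/4$. The functions $\xi$ are exactly the pairwise weights of Tian et al. (2020).

**Theorem 1** (Covariance operator, simple loss). *For the simple loss, at every layer,*

$$\Delta w=\mathbb V_{x\sim p}[\bar K(x)]\,w .$$

For the other losses, a pair of data points is weighted according to the distance between two reference outputs $g(x)$ and $g(x')$. The original choice is $g=f$. The same proof covers $g=\bar f$.

**Theorem 2** (Covariance operator, all three losses). *Let $g$ be $f$ or $\bar f$, and put*

$$r:=\tfrac12\|g(x)-g(x')\|^2,\qquad s^2(x):=\mathbb E\big[\|f_1-g(x)\|^2\,\big|\,x\big].$$

*At every layer, $\Delta w=\mathrm{OP}\,w$ with*

$$\mathrm{OP}=\tfrac12\,\mathbb E\big[\xi(r)DD^\top\big]+\theta .$$

*For the simple loss, $\theta=0$. For the other two, if $\|K_1\|\le M$ almost surely, then*

$$\|\theta\|\le4\lambda M^2\;\mathbb E\big[\sqrt{2r}\,s(x)+s^2(x)\big]. \tag{2}$$

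The main term is PSD because $\xi\ge0$. Since $\mathbb E[D]=0$, it is the weighted covariance written $\frac12\mathbb V^\xi[\bar K(x)-\bar K(x')]$ in the original. The constant $M$ is not a new hypothesis: it appears as $M_K$ in the original proof and is absorbed there into the $\mathcal O(\cdot)$. Finally, $s^2=\sigma^2+c^2$ if $g=f$, and $s=\sigma$ if $g=\bar f$.

Intuitively, the update is the mean of one random matrix under the weight $\xi(m)$. Under the symmetric weight $\xi(r)$ that mean is a covariance, and $\theta$ is the cost of changing the weight. All proofs are in the Appendix.

### 4.1 Discussion and Remarks

**The residue term.** The original Theorem 4 takes $g=f$ and asserts

$$\theta=\mathcal O\big(\mathbb E[\sqrt r\,\sigma(x)]+\mathbb E[\sigma^2(x)]\big). \tag{3}$$

No choice of the hidden constant makes this true in general.

**Proposition 1** (The bias cannot be dropped). *For soft Triplet and for InfoNCE, there are a linear neuron, a two-point data distribution and an augmentation such that, with $g=f$, we have $r\equiv0$ and $\sigma\equiv0$, but $\Delta w\ne\frac12\mathbb E[\xi(r)DD^\top]\,w$.*

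For InfoNCE, the appendix of Tian et al. (2020) arrives at the bound

$$M^2\tau^{-2}\,\mathbb E\big[4\sqrt{2r}\,(\sigma+c)+6\sigma^2\big].$$

This also vanishes in our example. The slip is the use of $\sigma^2$, in place of $\sigma^2+c^2$, for the conditional mean of $\|f_1-f(x)\|^2$. Since $s\le\sigma+c$, Eqn. 2 gives

$$\|\theta\|\le M^2\tau^{-2}\,\mathbb E\big[\sqrt{2r}\,(\sigma+c)+\sigma^2+c^2\big].$$

This restores the missing term and lowers the constant on each of the others.

**Difference from the original proof.** The table shows what is no longer needed.

| Task | Tian et al. (2020) | Here |
|---|---|---|
| Gradient at layer $l$ | Reversible layers, two recursions for transition matrices, Kronecker mixed products (their Lemma 1, Theorem 1) | Linearity in $W_l$ (Eqn. 1) |
| Combining the two pairs | A balance identity for each loss, then cancellation of $K_1K_1^\top$ (their Theorem 2, Lemma 2) | That term never arises (Eqn. 4) |
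| Main term | Separate computations for their Theorems 3 and 4 | One exchange (Eqn. 5) |
| Residue | Taylor expansion in $(r_+,r_-)$, bias and variance tracked separately, Triplet by analogy | One Lipschitz bound and one second moment (Eqn. 6) |

### 4.2 More general updates and loss functions

Let $\Sigma(x):=\mathbb V[K_1|x]$. Part (b) below is Corollary 1 of the original paper.

**Corollary 1.**

*(a) If the loss is differentiated through all three views, Theorems 1 and 2 hold with the main term and the residue bound doubled.*

*(b) For the loss $(1+\beta)r_+-r_-$, the anchor update is $\Delta w=\big(\mathbb V[\bar K(x)]-\beta\,\mathbb E[\Sigma(x)]\big)w$.*

## 5 The Residue under Specific Augmentations

We now give settings in which Eqn. 3 does hold. One of them is the following generative assumption.

**Assumption 1** (Resampling). Each data point carries a latent label $z_0(x)$, which the network need not see, and $p_{\rm aug}(\cdot|x)$ is the data distribution conditioned on that label.

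The 1D translation model and the hierarchical latent tree model of Tian et al. (2020) both satisfy it.

**Corollary 2** (The printed rate). *In Theorem 2,*

$$\|\theta\|\le4C\lambda M^2\;\mathbb E\big[\sqrt{2r}\,\sigma(x)+\sigma^2(x)\big]$$

*in each of the following cases.*

*(a) $g=\bar f$ and the augmentation is arbitrary, with $C=1$.*

*(b) $g=f$ and the augmentation leaves each $x$ unchanged with probability at least $q>0$, with $C=1/q$.*

*(c) $g=f$ and Assumption 1 holds, with $C=2$.*

## 6 Conclusion and Future Works

The covariance operator theorem follows from linearity of the network in one layer, exchangeability of two data points, and a Lipschitz bound in the margin. The residue is controlled by the mean squared displacement of a view from its reference output. Like the original theorem, ours concerns one negative pair and un-normalized outputs. With several negatives the frozen InfoNCE weight is no longer symmetric in $x$ and $x'$, and we do not treat that case.

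## Appendix A. The Covariance Operator (Section 4)

### A.1 Theorems 1 and 2

*Proof.* **The update.** By Eqn. 1, $\nabla_{f_1}m=f_+-f_-=(K_+-K_-)^\top w$. Hence $\Delta w=\mathrm{OP}\,w$, where

$$\mathrm{OP}:=\mathbb E[\xi(m)Z],\qquad Z:=K_1(K_+-K_-)^\top. \tag{4}$$

**The main term.** The views are independent given $x,x'$, so $\mathbb E[Z|x,x']=\bar K(x)D^\top$. Exchanging $x$ and $x'$ preserves their joint law, fixes $r$ and negates $D$. Therefore

$$\mathbb E[\xi(r)Z]=\mathbb E[\xi(r)\bar K(x)D^\top]=-\mathbb E[\xi(r)\bar K(x')D^\top]=\tfrac12\mathbb E[\xi(r)DD^\top], \tag{5}$$

the last expression being the average of the two before it. So $\theta=\mathbb E[(\xi(m)-\xi(r))Z]$. For the simple loss $\theta=0$, and $\frac12\mathbb E[DD^\top]=\mathbb V[\bar K(x)]$ because $x,x'$ are i.i.d. This proves Theorem 1.

**The residue.** Since $\|Z\|\le2M^2$, we have $\|\theta\|\le2\lambda M^2\,\mathbb E|m-r|$. Put $a:=f_1-g(x)$ and $b:=f_--g(x')$. Expanding the square in $r_-$ gives

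$$m-r=(g(x)-g(x'))^\top(a-b)+\tfrac12\|a-b\|^2-r_+ . \tag{6}$$

We may assume $\mathbb E[s^2(x)]<\infty$. The pairs $(x,a)$ and $(x',b)$ are i.i.d. By Cauchy–Schwarz, the first term therefore has mean absolute value at most $2\,\mathbb E[\sqrt{2r}\,\|a\|]\le2\,\mathbb E[\sqrt{2r}\,s(x)]$.

For i.i.d. vectors $u,v$ we have $\frac12\mathbb E\|u-v\|^2=\mathbb E\|u\|^2-\|\mathbb Eu\|^2\le\mathbb E\|u\|^2$. Apply this to $a$ and $b$, and then, given $x$, to $a$ and $f_+-g(x)$. It shows that $\frac12\|a-b\|^2$ and $r_+$ each have mean at most $\mathbb E[s^2(x)]$. Thus $\mathbb E|m-r|\le2\,\mathbb E[\sqrt{2r}\,s(x)+s^2(x)]$, which gives Eqn. 2. ∎

### A.2 Proposition 1

*Proof.* Take $f(x)=w^\top x$ with $w=(t,t)^\top$ and $t>0$, so that $K(x)=x$. Let $x=\pm(1,-1)^\top$ with equal probability, and let the augmentation set the second coordinate to zero. Both data points have output $0$, so $r\equiv0$. The augmentation is deterministic, so $\sigma\equiv0$.

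If $x=x'$, then $Z=0$. Otherwise, which happens with probability $1/2$, we have $Z=2e_1e_1^\top$ and $m=2t^2$. Hence

$$\theta=\big(\xi(2t^2)-\xi(0)\big)e_1e_1^\top .$$

For both losses $\xi$ is strictly decreasing, so $\Delta w-\frac12\mathbb E[\xi(r)DD^\top]w=\theta w\neq0$. ∎

**Remark.** Here $M=1$ and $s=t$, so Eqn. 2 reads $\|\theta\|\le4\lambda t^2$. For InfoNCE, $\|\theta\|\sim2\lambda t^2$ as $t\to0$. The constant in Eqn. 2 is therefore within a factor of two of the best possible.

### A.3 Corollary 1

*Proof.* (a) By Eqn. 1, the gradient of $m$ through all three views is $Z'w$, where

$$Z':=(K_1-K_-)(K_1-K_-)^\top-(K_1-K_+)(K_1-K_+)^\top .$$

Conditional independence gives $\mathbb E[Z'|x,x']=DD^\top+\Sigma(x')-\Sigma(x)$. The exchange negates $\Sigma(x')-\Sigma(x)$, so $\mathbb E[\xi(r)Z']=\mathbb E[\xi(r)DD^\top]$. If $\|K_1\|\le M$ almost surely, then $Z'$ is a difference of two PSD matrices of norm at most $4M^2$, so $\|Z'\|\le4M^2$. The estimate of $\mathbb E|m-r|$ is unchanged.

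(b) The extra term $\beta r_+$ adds $-\beta\,\mathbb E[K_1(K_1-K_+)^\top]w=-\beta\,\mathbb E[\Sigma(x)]w$ to the update in Theorem 1. ∎

## Appendix B. The Residue under Specific Augmentations (Section 5)

### B.1 Corollary 2

*Proof.* (a) This is Eqn. 2 with $s=\sigma$.

(b) Given $x$, the vector $a=f_1-f(x)$ is nonzero with probability at most $1-q$. By Cauchy–Schwarz, $c^2=\|\mathbb E[a|x]\|^2\le(1-q)s^2$. Hence $\sigma^2=s^2-c^2\ge qs^2$. So $s^2\le\sigma^2/q$ and $s\le\sigma/\sqrt q\le\sigma/q$, and Eqn. 2 gives the claim.

(c) Put $\bar r:=\frac12\|\bar f(x)-\bar f(x')\|^2$ and $\bar\delta:=\mathbb E[\sqrt{2\bar r}\,\sigma(x)+\sigma^2(x)]$. Apply the estimates for Eqn. 6 with $g=\bar f$, once with the term $r_+$ and once without it. They give

$$\mathbb E|m-\bar r|\le2\bar\delta,\qquad \mathbb E|r_--\bar r|\le2\bar\delta .$$

Now condition on the labels $z_0(x)$ and $z_0(x')$. Then $\bar r$ and $\sigma(x)$ are constants, and $(x,x')$ has the same law as $(x_1,x_-)$. It follows that $\mathbb E|r-\bar r|=\mathbb E|r_--\bar r|$, so $\mathbb E|m-r|\le4\bar\delta$ and $\|\theta\|\le8\lambda M^2\bar\delta$.

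Under the same conditioning, $\bar f(x)-\bar f(x')$ is the mean of $f(x)-f(x')$. Jensen's inequality then gives $\bar\delta\le\mathbb E[\sqrt{2r}\,\sigma(x)+\sigma^2(x)]$, which proves the claim with $C=2$. ∎
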